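# Minimax rates for volatility estimation from order prices with heterogeneous one-sided noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous Itô semimartingale is observed at equidistant times with non-negative, exogenous errors. For i.i.d. errors with a known density that is positive at zero, a spot volatility of regularity $\alpha\in(0,1]$ can be estimated at rates arbitrarily close to $n^{-2\alpha/(3+6\alpha)}$. We show that this requires the errors to be identically distributed. Let them be independent, with densities that differ from a known one by at most $\omega(x)$ at height $x$, and assume no regularity in time. If $\omega$ vanishes at zero more slowly than every power, the minimax rate is $n^{-2\alpha/(3+9\alpha)+o(1)}$. For the integrated volatility and $\alpha\ge1/2$ it is $n^{-2/9+o(1)}$, instead of $n^{-1/3}$. For logarithmic $\omega$, the factor $n^{o(1)}$ equals $\exp(-\Theta(\sqrt{\log n\log\log n}))$. The lower bound constructs errors that imitate a displacement of the price path without moving their own boundary.

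*Keywords:* boundary model, heterogeneous noise, limit order book, minimax lower bound, polynomial extrapolation, spot volatility

## 1. Introduction

Ask quotes in a limit order book are not expected to fall below the efficient price. It is therefore natural to describe log-quotes as a semimartingale plus non-negative errors. If the error density is positive at zero, the lowest of $n^{1/3}$ consecutive quotes locates the efficient price up to order $n^{-1/3}$. This is more precise than any local average.

Bibinger, Jirak and Reiß [5] introduced this model and proved that $n^{-1/3}$ is the optimal rate for the integrated volatility. Bibinger [2] treated a spot volatility of regularity $\alpha$ and obtained central limit theorems at rates arbitrarily close to $n^{-2\alpha/(3+6\alpha)}$. These use a bias correction computed from the noise law. Jump tests were developed in [4]. Under regular centred noise the optimal rates are slower, namely $n^{-1/4}$ for the integrated volatility [6] and $n^{-1/8}$ for a spot volatility with $\alpha=1/2$ [9].

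The results in [2, 4, 5] assume i.i.d. errors with distribution function $\eta x(1+o(1))$ as $x\downarrow0$. It is remarked in [2] and [4] that the level $\eta$ could depend on time, since the limit distributions do not involve it. Such an extension is of practical interest, as the daily estimates in [3] indicate that the noise law changes over time. For centred noise, pre-averaging keeps the rate $n^{-1/4}$ under a time-varying noise variance [7]. We are not aware of a minimax analysis of heterogeneous one-sided noise.

We determine how far the results of [2] extend in this direction. We keep independent, exogenous errors, the boundary at zero, one known level $\eta$, and an expansion at zero that holds uniformly over all errors. Only its remainder may change from one observation to the next. If the remainder is allowed to vanish more slowly than every power, the exponent $2\alpha/(3+6\alpha)$ drops to $2\alpha/(3+9\alpha)$, and a simple estimator attains the new exponent. The table lists the exponents in the two main cases.

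| | one-sided, i.i.d. | one-sided, heterogeneous | centred |
|---|---|---|---|
| spot volatility, $\alpha=1/2$ | $1/6$ | $2/15$ | $1/8$ |
| integrated volatility, $\alpha\geq 1/2$ | $1/3$ | $2/9$ | $1/4$ |

The main step shows that admissible errors can imitate a displacement of the price path of height $n^{-1/3-o(1)}$, up to a vanishing distance in total variation. Such a displacement conceals an additional variance $\Delta$ on all time scales below $h\approx n^{-2/3}/\Delta$. In a window of length $\Delta^{1/\alpha}$, the coarser increments reveal this variance only if $\Delta^{2+1/\alpha}\gtrsim h$. The two relations give the new exponent. We also show that a subpolynomial loss in the lower bound is unavoidable: a second estimator gains a factor of the same form.

The use of polynomial approximation for both lower and upper bounds goes back to Lepski, Nemirovski and Spokoiny [8]. Our second estimator approximates the indicator of a vanishing intensity by a polynomial, as Wu and Yang [11] do for support sizes. Exponentials of signed measures are familiar from compound Poisson approximation [1], and our block averages are a form of pre-averaging [7]. The final testing argument is the usual comparison of two mixtures [10]. The lower bound in [5] proceeds differently, through more informative experiments with a fixed noise law.

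Section 2 specifies the model and Section 3 the estimators. The results are stated in Section 4 and proved in Section 5.

## 2. Model with heterogeneous one-sided noise and assumptions

On a filtered probability space $(\Omega^X,\mathcal F^X,(\mathcal F_t),\mathbb P^X)$ with a Brownian motion $W$, let
$$X_t=X_0+\int_0^t a_u\,du+\int_0^t\sigma_u\,dW_u,\qquad t\in[0,1].$$
We observe
$$Y_i=X_{i/n}+\epsilon_i,\qquad i=0,\dots,n .$$
The errors are always non-negative, mutually independent and independent of $\mathcal F^X$.

**Assumption 1.** For fixed $\alpha\in(0,1]$ and $A\ge2$, and all $t,u\in[0,1]$,
$$|a_t|\le A,\qquad A^{-1}\le\sigma_t\le A,\qquad \mathbb E[(\sigma_t-\sigma_u)^2]\le A|t-u|^{2\alpha}.$$

This is the condition of [2] with uniform bounds, as a minimax statement requires. It permits leverage and volatility jumps. We denote the class of these processes by $\mathcal X_\alpha$.

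**Assumption 2.** The known reference density $f$ vanishes on $(-\infty,0)$ and has total variation at most $V$ on $\mathbb R$, where $V\geq 2$. For some $\eta>0$, it satisfies $f(x)=\eta+O(x)$ as $x\downarrow0$.

Exponential, uniform and shifted Pareto densities are examples. Fix a non-decreasing function $\omega:(0,\infty)\to(0,1]$ with $\omega(0+)=0$.

**Assumption 3.** Each $\epsilon_i$ has an unknown density $g_i$, which may depend on $n$, in the class
$$\mathcal G(\omega)=\{g\text{ a probability density on }[0,\infty):\ |g(x)-f(x)|\le\omega(x)\text{ for all }x>0\}.$$

Consequently $\mathbb P(\epsilon_i\le x)=\eta x(1+o(1))$ as $x\downarrow0$, uniformly in $i$ and $n$. One of our upper bounds needs only the weaker property that, for some $\eta_0>0$,
$$\mathbb P(\epsilon_i\le x)\ge\eta_0x\qquad\text{for all }x\in[0,1]\text{ and all }i. \tag{1}$$

We treat two targets $\vartheta$ together, each with an index $\kappa$:

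* **(S)** $\vartheta=\sigma_\tau^2$ for a fixed $\tau\in(0,1]$, and $\kappa=3+1/\alpha$.
* **(I)** $\vartheta=\int_0^1\sigma_t^2\,dt$, and $\kappa=3$. Here we assume $\alpha\ge1/2$.

In both cases the rate for i.i.d. noise has exponent $2/(3(\kappa-1))$. Our minimax risk is
$$\mathcal R_n(\omega)=\inf_T\ \sup_{X\in\mathcal X_\alpha,\ g_0,\dots,g_n\in\mathcal G(\omega)}\mathbb E|T-\vartheta| ,$$
where $T$ ranges over all functions of the observations. The function $\omega$ enters the bounds through
$$\lambda_n=\log\frac{\log n}{\omega(n^{-2})},\qquad \lambda_n'=\log\frac1{\omega(n^{-1/4})+n^{-1/4}} .$$
Both sequences tend to infinity.

## 3. Construction of the estimators

Put $s=n^{-1/3}$ and $M=\lceil n^{1/3}\rceil$. The *cell* with centre $i$ consists of the indices $l$ with $i-M<l\le i+M$. From each cell we compute a proxy $\hat X_i$ of $X_{i/n}$.

A *block* consists of $J$ consecutive disjoint cells and has length $h=2MJ/n$ in time. We use the blocks $(u_k,u_{k+1}]$, $k=0,\dots,K$, where
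$$u_k=\lfloor n\tau\rfloor/n-(K+1-k)h,$$
with $\tau=1$ in case (I). Let $\bar X_k$ be the mean of the $J$ proxies in block $k$, and set
$$\hat\vartheta=A^2\wedge\frac1{v_JKh}\sum_{k=1}^K(\bar X_k-\bar X_{k-1})^2,\qquad v_J=\frac{2J^2+1}{3J^2}. \tag{2}$$
For proxies with a bias of order $\zeta s$, where $0<\zeta\le 1$, we choose
$$\Delta=(\zeta s^2)^{1/\kappa},\qquad J=\lceil\zeta/\Delta\rceil,\qquad K=\begin{cases}\lceil\Delta^{-2}\rceil&\text{in case (S)},\\ \lfloor1/h\rfloor-1&\text{in case (I)}.\end{cases} \tag{3}$$

The first estimator, $\hat\vartheta^{(1)}$, uses $\zeta=1$ and the local minima
$$\hat X_i=m_i:=\min_{i-M<l\le i}Y_l .$$

The second estimator corrects $m_i$ with the other half of the cell. Let
$$\ell=\exp\Big(-\frac{\sqrt{\lambda_n'\log n}}{12\kappa}\Big),\qquad q=\Big\lceil\frac{4\log(1/\ell)}{\lambda_n'}\Big\rceil,\qquad M'=\lceil\ell^2M\rceil,\qquad R=\frac s\ell .$$
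For $r=1,\dots,q$, define the normalized counts
$$N_{i,r}(y)=\frac1{\eta M'\ell s}\,\#\{l:\ i+(r-1)M'<l\le i+rM',\ \ y\le Y_l<y+\ell s\}.$$
Given the price path, such a count has mean zero below the path and mean close to one just above it. The product $\prod_r(1-N_{i,r}(y))$ thus estimates the indicator of $y<X_{i/n}$. The estimator $\hat\vartheta^{(2)}$ uses $\zeta=\sqrt\ell$ and
$$\hat X_i=m_i-R+\int_{m_i-R}^{m_i+R}\prod_{r=1}^q\big(1-N_{i,r}(y)\big)\,dy . \tag{4}$$

## 4. Asymptotic results

All results cover both (S) and (I).

**Theorem 1 (Lower bound).** *Grant Assumption 2 and suppose that $\lambda_n\le\log n/(64\kappa^4)$ for large $n$. Put*
$$\Delta_n=n^{-2/(3\kappa)}\exp\big(-5\sqrt{\lambda_n\log n}\big).$$
*Then*
$$\liminf_{n\to\infty}\ \inf_T\ \sup_{X\in\mathcal X_\alpha,\ g_0,\dots,g_n\in\mathcal G(\omega)}\mathbb P\big(|T-\vartheta|\ge\Delta_n\big)\ge\frac12 .$$
*For each $n$ it suffices to consider two driftless price processes with deterministic volatilities, which are constant in case (I).*

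The bound therefore holds in every larger model, for instance with price jumps or with a varying level $\eta$.

It rests on the next proposition. We write $\|\cdot\|$ for the total variation norm, normalized so that probability measures have norm one. Further, $*$ denotes convolution on $\mathbb R^{n+1}$, $\delta_\mu$ a point mass, and $\mathbb W$ the law of $(W_{i/n})_{0\le i\le n}$.

**Proposition 2 (Imitating a displacement).** *Grant Assumption 2, let $\lambda_n\le\log n$, and put $\rho=\exp(-5\sqrt{\lambda_n\log n})$. Let $\mathcal H_n$ be the set of $\mu\in\mathbb R^{n+1}$ with*
$$\mu_0=0,\qquad|\mu_i|\le\rho\, n^{-1/3},\qquad|\mu_i-\mu_j|\le\rho\sqrt{|i-j|/n}\qquad\text{for all }i,j.$$
*For large $n$ there are laws $Q_\mu$, $\mu\in\mathcal H_n$, such that*
$$\sup_{\mu\in\mathcal H_n}\|\mathbb W*Q_\mu-\mathbb W*\delta_\mu*Q_0\|=O(1/n).$$
*They are mixtures of one countable family of product laws with marginal densities in $\mathcal G(\omega)$, and the mixing weights are measurable in $\mu$.*

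**Theorem 3 (Upper bounds).**

*(a) Uniformly under Assumption 1 and condition (1),*
$$\mathbb E|\hat\vartheta^{(1)}-\vartheta|=O\big(n^{-2/(3\kappa)}\big).$$

*(b) Uniformly under Assumptions 1–3, with $f$ and $\omega$ fixed,*
$$\mathbb E|\hat\vartheta^{(2)}-\vartheta|=O\bigg(n^{-2/(3\kappa)}\exp\Big(-\frac{\sqrt{\lambda_n'\log n}}{24\kappa^2}\Big)\bigg).$$

**Corollary 4 (Minimax rates).** *Grant Assumption 2.*

*(a) If $\log\omega(x)/\log x\to0$ as $x\downarrow0$, then $\mathcal R_n(\omega)=n^{-2/(3\kappa)+o(1)}$. The exponent $2/(3\kappa)$ equals $2\alpha/(3+9\alpha)$ in case (S) and $2/9$ in case (I).*

*(b) If $\omega(x)=(\log(1/x))^{-\gamma}$ near zero, with $\gamma>0$, there are constants $0<c<C$ such that, for large $n$,*
$$e^{-C\sqrt{\log n\log\log n}}\le n^{2/(3\kappa)}\,\mathcal R_n(\omega)\le e^{-c\sqrt{\log n\log\log n}} .$$

*(c) If $\omega(x)=x^\gamma$ near zero, with $0<\gamma<1/(128\kappa^4)$, then*
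$$n^{-5\sqrt{2\gamma}-o(1)}\le n^{2/(3\kappa)}\,\mathcal R_n(\omega)\le n^{-\sqrt\gamma/(48\kappa^2)+o(1)} .$$
*Here, too, the risk exceeds the rate for i.i.d. noise by a power of $n$.*

**Remark 1.** Under the conditions of Theorem 1, consider a confidence interval with uniform asymptotic coverage $1-\pi$, where $\pi<1/2$. Under either mixture in the proof, it contains both values of $\vartheta$ with probability at least $1-2\pi-o(1)$, and then has length at least $2\Delta_n$. For $\alpha=1/2$ and $\omega$ as in Corollary 4(a), spot volatility intervals of length close to $n^{-1/6}$ therefore cannot be uniformly valid, whichever bias correction is used.

**Remark 2.** Our least favourable noise laws change on time scales of order $n^{-2/3}$ and below. Theorem 1 does not cover laws that vary smoothly in time, or a known parametric family in which only the scale varies. It also does not exclude a central limit theorem with an unknown centring. The constants in the exponents are not optimized. The estimator $\hat\vartheta^{(2)}$ serves to identify the order of the risk, and we make no claim about its finite-sample behaviour.

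## 5. Proofs

Throughout, $n$ is sufficiently large. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters of the model.

### 5.1. Imitating a shift in one direction

Let $F$ be the law with density $f$, and put $P=\mathbb W*F^{\otimes(n+1)}$. For a finite signed measure $G$, let $\exp(G)=\sum_{r\geq0} G^{*r}/r!$. We repeatedly use that convolution with a probability measure does not increase $\|\cdot\|$.

Let $\phi\in[0,\infty)^{n+1}$ satisfy, for some $\theta>0$,
$$\phi_0=0,\qquad n\sum_{i=1}^n(\phi_i-\phi_{i-1})^2\le\theta^2,\qquad V\sum_{i=0}^n\phi_i\le\theta . \tag{5}$$
For $j\in\mathbb N$ and $x\in[0,1]$, let $B_j^x$ be the law of $(j\phi_i\xi_i)_{0\le i\le n}$, where the $\xi_i$ are independent Bernoulli variables with parameter $x$. If $x<1$, adding such a vector to the errors keeps them independent and leaves their boundary at zero.

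**Lemma 5.** *Let $q\in\mathbb N$, $p\in(0,1]$ and $\Gamma=(4e/p)^q$. There are real numbers $w_{jl}$, $1\le j,l\le q$, with $\sum|w_{jl}|\le\Gamma$ and the following property. For $|c|\le1/\Gamma$, the measure*
$$\Pi_c=\exp\Big(\sum_{j,l}\big(\Gamma^{-1}|w_{jl}|+c\,w_{jl}\big)\big(B_j^{lp/q}-\delta_0\big)\Big)$$
*is a compound Poisson law with total intensity at most $2$, and*
$$\|\Pi_c*P-\Pi_0*\delta_{c\phi}*P\|\le(q\theta)^{q+1}.$$

*Proof.* Fix a measurable function $\psi$ with $|\psi|\le1$, and let $U(c)=\int\psi\,d(\delta_{c\phi}*P)$.

**Step 1.** We express the derivative in $c$ through upward shifts.

The density of $\delta_{c\phi}*\mathbb W$ with respect to $\mathbb W$ is $\exp(c\theta_0\xi-c^2\theta_0^2/2)$, where $\xi$ is standard normal and $\theta_0\le\theta$ by (5). Its $r$th derivative at $c=0$ is $\theta_0^r$ times the $r$th Hermite polynomial of $\xi$, whose $L^2$ norm is $\sqrt{r!}$. By translation, the map $c\mapsto\delta_{c\phi}*P$ is smooth in total variation and $|U^{(r)}|\le\theta^r\sqrt{r!}$ on $\mathbb R$. Let $\dot P$ be the derivative of this map at zero.

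Interpolate $U$ at $0,1,\dots,q$ and differentiate at zero. With $w_j'=(-1)^{j-1}\binom qj/j$, Lagrange's remainder formula gives
$$\Big|U'(0)-\sum_{j=1}^qw_j'\big(U(j)-U(0)\big)\Big|\le\frac{\sup|U^{(q+1)}|}{q+1}\le(q\theta)^{q+1}. \tag{6}$$
Moreover, $\sum_j|w_j'|\le2^q$.

**Step 2.** We express each upward shift through shifts of a small random fraction of the errors.

Let $U_j(x)=\int\psi\,d(B_j^x*P)$, so that $U_j(0)=U(0)$ and $U_j(1)=U(j)$. We have
$$B_j^x*P=\mathbb W*\bigotimes_{i=0}^n(F+x\nu_i),$$
where $\nu_i$ has density $f(\cdot-j\phi_i)-f$ and $\|\nu_i\|\le Vj\phi_i$.

For $x\in[0,1]$, each factor $F+x\nu_i$ is a probability measure. The product rule and (5) therefore give
$$|U_j^{(r)}(x)|\le\Big(\sum_i\|\nu_i\|\Big)^r\le(q\theta)^r,\qquad x\in[0,1],\ j\le q .$$
Interpolate $U_j$ at the points $lp/q$, $l=0,\dots,q$, and evaluate at $1$. The Lagrange weights $w_l''$ sum to one and satisfy
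$$\sum_{l=0}^q|w_l''|\le\sum_{l=0}^q\frac{(q/p)^q}{l!\,(q-l)!}\le(2e/p)^q .$$
The remainder formula yields
$$\Big|U(j)-U(0)-\sum_{l=1}^qw_l''\big(U_j(lp/q)-U(0)\big)\Big|\le\frac{(q\theta)^{q+1}}{(q+1)!}. \tag{7}$$

Set $w_{jl}=w_j'w_l''$ and $G=\sum_{j,l}w_{jl}(B_j^{lp/q}-\delta_0)$. Combine (6) and (7), use $2^q\le(q+1)!$, and take the supremum over $\psi$. This gives
$$\|G*P-\dot P\|\le2(q\theta)^{q+1}. \tag{8}$$

**Step 3.** We integrate (8).

For $|c|\le1/\Gamma$, the coefficients defining $\Pi_c$ are non-negative and sum to at most $2$. Convolution is commutative, so $\frac d{dt}\Pi_t=G*\Pi_t$. Hence
$$\frac d{dt}\big(\Pi_t*\delta_{(c-t)\phi}*P\big)=\Pi_t*\delta_{(c-t)\phi}*(G*P-\dot P).$$
For $t$ between $0$ and $c$, the measure $\Pi_t$ is a probability measure, so (8) bounds the norm of the right-hand side. Integrating and using $2|c|\le1$ proves the lemma. ∎

### 5.2. The lower bound

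#### 5.2.1. Proof of Proposition 2

In this proof we take
$$q=\Big\lceil\sqrt{\log n/\lambda_n}\Big\rceil,\qquad\theta=\frac{n^{-2/q}}q,\qquad p=\frac{\omega(n^{-2})}{12V\log n}.$$
Then $(q\theta)^{q+1}\le n^{-2}$. Since $q\le2\sqrt{\log n/\lambda_n}$ and $\lambda_n\to\infty$,
$$\log\frac{\sqrt2\,V\Gamma}\theta\le\frac{2\log n}q+q\big(\lambda_n+O(1)\big)\le(4+o(1))\sqrt{\lambda_n\log n}\le\log\frac1\rho . \tag{9}$$

**Step 1.** We expand $\mu$ in tent functions.

Let $d$ be the largest power of two not exceeding $n^{1/3}$. For an integer $z\ge1$, let $d_z$ be the largest power of two that divides $z$ and does not exceed $d$. Put
$$T_z(i)=(1-|i-z|/d_z)_+ .$$
Extend $\mu$ by $\mu_i=\mu_n$ for $i>n$. Linear interpolation on the grid of mesh $d$, followed by successive midpoint refinement, gives the Faber–Schauder expansion $\mu=\sum_{z=1}^{2n}\hat\mu_zT_z$ on $\{0,\dots,n\}$, where
$$\hat\mu_z=\begin{cases}\mu_z&\text{if }d_z=d,\\ \mu_z-\tfrac12(\mu_{z-d_z}+\mu_{z+d_z})&\text{if }d_z<d.\end{cases}$$
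In both cases $|\hat\mu_z|\le\rho\sqrt{2d_z/n}$. At each index, at most $2+\log_2d\le\log n$ tents are non-zero.

The vectors
$$\phi^z=\theta V^{-1}\sqrt{d_z/n}\;T_z$$
satisfy (5), because $d_z\le z$, $V\ge2$ and $d_z^3\le n$. We have $\mu=\sum_zc_z\phi^z$, and (9) shows that
$$|c_z|\le\sqrt2\,V\rho/\theta\le1/\Gamma .$$

Let $\Pi^z_c$ be the law from Lemma 5 for the direction $\phi^z$, and define
$$\tilde Q_\mu=F^{\otimes(n+1)}*\Pi^1_{c_1}*\dots*\Pi^{2n}_{c_{2n}} .$$
In $\mathbb W*\tilde Q_\mu$, replace the factors $\Pi^z_{c_z}$ by $\Pi_0^z*\delta_{c_z\phi^z}$, one at a time. All factors are probability measures and commute, so each replacement costs at most $n^{-2}$ by Lemma 5. Thus
$$\|\mathbb W*\tilde Q_\mu-\mathbb W*\delta_\mu*\tilde Q_0\|\le2/n . \tag{10}$$

**Step 2.** We write $\tilde Q_\mu$ as a mixture of product laws.

A vector with law $\tilde Q_\mu$ is generated as follows. Draw an independent Poisson count for each triple $(z,j,l)$, with the intensity from Lemma 5. Then add that many independent vectors with law $B_j^{lp/q}$, in direction $\phi^z$, to i.i.d. errors with law $F$.

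Given the counts, the coordinates are independent and their laws do not depend on $\mu$. The $i$th density is
$$\tilde g_i(x)=\mathbb E f(x-\chi_i),$$
where $\chi_i\ge0$ is the sum of the Bernoulli shifts at $i$.

The number of added vectors whose tent is non-zero at $i$ is Poisson with mean at most $2\log n$. By the exponential Markov inequality, it exceeds $6\log n$ with probability at most $n^{2(e-1)-6}\le n^{-2}$. Call the counts *good* if this happens for no $i$. They are good with probability $1-O(1/n)$.

Given good counts, $\mathbb P(\chi_i\ne0)\le6p\log n$. Since $0\le f\le V$, it follows that
$$\sup_x|\tilde g_i(x)-f(x)|\le6Vp\log n=\tfrac12\,\omega(n^{-2}). \tag{11}$$

**Step 3.** We adjust the densities next to zero.

For good counts, put
$$g_i=f\,\mathbf 1_{[0,n^{-2})}+\varrho_i\,\tilde g_i\,\mathbf 1_{[n^{-2},\infty)},$$
where $\varrho_i$ normalizes $g_i$. By (11), $|\varrho_i-1|\le n^{-2}\omega(n^{-2})$. For $x\ge n^{-2}$ we get
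$$|g_i(x)-f(x)|\le\big(\tfrac12+Vn^{-2}\big)\,\omega(n^{-2})\le\omega(x).$$
Hence $g_i\in\mathcal G(\omega)$. Also $\int|g_i-\tilde g_i|\le2n^{-2}$.

For counts that are not good, put $g_i=f$ for all $i$. Let $Q_\mu$ be the resulting mixture over the counts. Its weights are continuous in $\mu$, and $\|Q_\mu-\tilde Q_\mu\|=O(1/n)$ uniformly on $\mathcal H_n$. Together with (10), this proves the proposition. ∎

#### 5.2.2. Proof of Theorem 1

Write $\Delta=\Delta_n=s^{2/\kappa}\rho$. The first price process is $W$. The second is $\int_0^\cdot\sigma_t\,dW_t$, with
$$\sigma_t=1+(\Delta-|t-\tau|^\alpha)_+\ \text{ in case (S)},\qquad\sigma_t=1+\Delta\ \text{ in case (I)}.$$
Both belong to $\mathcal X_\alpha$, and their targets differ by at least $2\Delta$.

The function $v=\sigma^2-1$ satisfies $0\le v\le3\Delta$ and vanishes outside an interval of length $2\Delta^{\kappa-3}$. The second process has the law of $W+Z$, where $Z=\int_0^\cdot\sqrt{v(t)}\,dW_t'$ with an independent Brownian motion $W'$.

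The condition on $\lambda_n$ gives $\rho^{\kappa-1}\ge n^{-5/(8\kappa)}\ge s^{2/\kappa}$, and hence $\Delta^{\kappa-1}\ge s^2$. Put $h=\lceil n\Delta^{\kappa-1}\log n\rceil/n$. Since $\kappa\ge3$ and $\rho\log^2n\to0$,
$$h\ge s^2,\qquad18\,\Delta h\log n\le36\,s^2\rho^\kappa\log^2n\le\rho^2s^2 . \tag{12}$$

Let $I_k=[kh,(k+1)h]\cap[0,1]$, and let $\bar Z$ be the conditional expectation of $Z$ given its increments over the intervals $I_k$. Put
$$\mu_i=Z_{i/n}-\bar Z_{i/n}.$$
By Gaussianity, $\mu$ and $\bar Z$ are independent.

**Step 1.** We show that $\mu\in\mathcal H_n$ with probability at least $1-2/n$.

The variable $\mu_i-\mu_j$ is centred Gaussian with variance at most $3\Delta|i-j|/n$. By a union bound, with probability at least $1-2/n$,
$$(\mu_i-\mu_j)^2\le18\,\Delta\log n\;|i-j|/n\qquad\text{for all }i,j .$$
The vector $\mu$ vanishes at all multiples of $nh$, so on this event also $\mu_i^2\le18\Delta h\log n$. By (12), these bounds imply $\mu\in\mathcal H_n$.

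**Step 2.** We show that the laws of $W+\bar Z$ and $W$ are close.

On each interval with $\int_{I_k}v>0$,
$$d\bar Z_t=\xi_k\Big(\int_{I_k}v\Big)^{-1/2}v(t)\,dt,$$
with independent standard normal variables $\xi_k$. On the other intervals $\bar Z$ is constant.

Expand the white noise $dW$ in an orthonormal basis containing the normalized functions $v\mathbf 1_{I_k}$. Adding $\bar Z$ changes the variance of one coordinate per interval from $1$ to $1+x_k$, where
$$x_k=\int_{I_k}v^2\Big/\int_{I_k}v\le3\Delta .$$
The Kullback–Leibler divergence is therefore
$$\frac12\sum_k\big(x_k-\log(1+x_k)\big)\le\frac94\Delta^2\Big(\frac{2\Delta^{\kappa-3}}h+2\Big)\lesssim\frac1{\log n}.$$
Let $\bar{\mathbb Z}$ be the law of $(\bar Z_{i/n})_{0\le i\le n}$. Pinsker's inequality gives $\|\mathbb W*\bar{\mathbb Z}-\mathbb W\|\to0$.

**Step 3.** We compare two mixtures.

Set $Q_\mu=Q_0$ for $\mu\notin\mathcal H_n$, and define
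$$P_0=\mathbb W*\mathbb E[Q_\mu],\qquad P_1=\mathbb W*\bar{\mathbb Z}*\mathbb E[\delta_\mu]*Q_0 .$$
The law $P_0$ is a mixture of admissible observation laws for the first price process. Since $\mu$ and $\bar Z$ are independent, $P_1$ is such a mixture for the second. In every component of either mixture, the errors are mutually independent and independent of the price.

Proposition 2 and Step 1 give $\|P_1-\bar{\mathbb Z}*P_0\|=O(1/n)$. Step 2 gives $\|\bar{\mathbb Z}*P_0-P_0\|\to0$. Hence $\|P_1-P_0\|\to0$.

Let $\vartheta_0$ and $\vartheta_1$ be the two targets. For any estimator $T$, the events $\{|T-\vartheta_0|<\Delta\}$ and $\{|T-\vartheta_1|<\Delta\}$ are disjoint. Therefore
$$P_0(|T-\vartheta_0|\ge\Delta)+P_1(|T-\vartheta_1|\ge\Delta)\ge1-\tfrac12\|P_1-P_0\|\to1 .$$
Each probability on the left is at most the supremum in the theorem. ∎

### 5.3. The upper bounds

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For a path $x$ and a cell centre $i$, put
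$$|x|_i=\max_{i-M<l\le i+M}|x_{l/n}-x_{i/n}|,\qquad H_i=|X|_i+\min_{i-M<l\le i}(\epsilon_l\wedge1).$$
By (1), the last minimum exceeds $y$ with probability at most $e^{-\eta_0My}$. Together with the exponential inequality for continuous martingales with bounded volatility, this gives constants $c,C>0$ such that
$$\mathbb P(H_i>ys)\le Ce^{-cy},\qquad y\ge0 . \tag{13}$$

On $\{H_i\le1/3\}$ we have
$$m_i=\min_{i-M<l\le i}\big(X_{l/n}+\epsilon_l\wedge1\big). \tag{14}$$
From now on we take (14) as the definition of $m_i$. Since (2) is bounded by $A^2$, this changes the risk by at most $O(n\exp(-cn^{1/3}/3))$. With this definition, $|m_i-X_{i/n}|\le H_i$ always holds.

Let $\beta_i(x)$ be the expectation of $\hat X_i-x_{i/n}$ when the price path is fixed at $x$. Then
$$\hat X_i=X_{i/n}+\beta_i(X)+e_i .$$
Given $\mathcal F^X$, the variables $e_i$ of different cells are centred and independent.

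#### 5.3.1. A risk bound for general proxies

**Lemma 6.** *Let $0<\zeta\le1\le S$, choose the tuning parameters as in (3), and assume $S^2\Delta\le\zeta^2$. Suppose that for all cell centres $i$, all paths $x,x'$ and all $X\in\mathcal X_\alpha$,*

*(i) $|\beta_i(x)-\beta_i(x')|\le S\,|x-x'|_i$,*

*(ii) $\|\beta_i(X)\|_4\lesssim\zeta s$,*

*(iii) $\big\|\mathbb E[e_i^2\mid\mathcal F^X]\big\|_2\lesssim S^2s^2$.*

*Then the estimator (2) satisfies $\mathbb E|\hat\vartheta-\vartheta|\lesssim\Delta$.*

*Proof.* We have $J\ge\zeta/\Delta\ge S^2/\zeta\geq 1$ and $h\asymp Js^2\asymp\Delta^{\kappa-1}$. In both (S) and (I), $(\kappa-1)(\alpha\wedge\frac12)\ge1$. Hence
$$\frac{S^2s^2}J\le\zeta s^2\lesssim\Delta h,\qquad Ss\lesssim\sqrt h,\qquad K^{-1/2}\lesssim\Delta,\qquad h^{\alpha\wedge1/2}\lesssim\Delta . \tag{15}$$

**Step 1.** We remove the centred errors.

Write $\bar X_k-\bar X_{k-1}=D_k+D_k^\beta+D_k^e$. The three terms are the differences of the block means of $X_{i/n}$, $\beta_i(X)$ and $e_i$, respectively. By Assumption 1, (ii), (iii) and (15),
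$$\|D_k\|_4\lesssim\sqrt h,\qquad\mathbb E[(D_k^\beta)^2]\lesssim\Delta h,\qquad\big\|\mathbb E[(D_k^e)^2\mid\mathcal F^X]\big\|_2\lesssim\Delta h .$$
Given $\mathcal F^X$, the variables $D_kD_k^e$ are centred and 1-dependent. Thus $\mathbb E[(\sum_kD_kD_k^e)^2]\lesssim Kh^2$. It follows that
$$\Big\|\sum_{k=1}^K(\bar X_k-\bar X_{k-1})^2-\sum_{k=1}^K\big(D_k^2+2D_kD_k^\beta\big)\Big\|_1\lesssim\Delta Kh .$$

**Step 2.** We freeze the volatility.

Define $\tilde D_k$ and $\tilde D_k^\beta$ in the same way, with $X$ replaced by $X^k=\sigma_{u_{k-1}}W$. For $u_{k-1}\le t\le t'\le u_{k+1}$, Doob's inequality and Assumption 1 give
$$\Big\|\sup_{t\le u\le t'}\big|(X-X^k)_u-(X-X^k)_t\big|\Big\|_2\lesssim\sqrt{t'-t}\;h^{\alpha\wedge1/2}.$$
By (i) and (15),
$$\|D_k-\tilde D_k\|_2\lesssim\Delta\sqrt h,\qquad\|D_k^\beta-\tilde D_k^\beta\|_2\lesssim Ss\Delta\lesssim\Delta\sqrt h .$$
We may therefore replace $D_k^2+2D_kD_k^\beta$ by $\Xi_k=\tilde D_k^2+2\tilde D_k\tilde D_k^\beta$, with an $L^1$ error of order $\Delta h$ per summand.

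**Step 3.** We compute the conditional mean of $\Xi_k$.

Condition on $\mathcal F_{u_{k-1}}$. By (i), $\beta_i(X^k)$ depends only on the increments of $X^k$ within cell $i$. Hence (ii) applies conditionally, with a constant volatility.

The variable $\tilde D_k$ is $\sigma_{u_{k-1}}$ times a Wiener integral. Its integrand takes the values $1/J,2/J,\dots,1,\dots,2/J,1/J$ on consecutive intervals of length $h/J$. This gives
$$\mathbb E[\tilde D_k^2\mid\mathcal F_{u_{k-1}}]=v_Jh\,\sigma_{u_{k-1}}^2 .$$
The part of the integral outside cell $i$ is conditionally centred and independent of $\beta_i(X^k)$. The part inside has conditional $L^2$ norm of order $s$. By the Cauchy–Schwarz inequality, applied cell by cell,
$$\big|\mathbb E[\tilde D_k\tilde D_k^\beta\mid\mathcal F_{u_{k-1}}]\big|\lesssim\zeta s^2\lesssim\Delta h .$$

Moreover, $\mathbb E[\Xi_k^2]\lesssim h^2$, and $\Xi_k$ is $\mathcal F_{u_{k+1}}$-measurable. So the variables $\Xi_k-\mathbb E[\Xi_k\mid\mathcal F_{u_{k-1}}]$ are uncorrelated at lags of two or more. Their sum has $L^2$ norm of order $\sqrt K\,h\lesssim\Delta Kh$. Altogether,
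$$\Big\|\frac1{v_JKh}\sum_{k=1}^K(\bar X_k-\bar X_{k-1})^2-\frac1K\sum_{k=1}^K\sigma_{u_{k-1}}^2\Big\|_1\lesssim\Delta .$$

**Step 4.** We compare the last average with $\vartheta$.

By Assumption 1, their $L^1$ distance is of order $(Kh)^\alpha\asymp\Delta$ in case (S), and of order $h^\alpha\lesssim\Delta$ in case (I). Truncation at $A^2$ does not increase the error, since $\vartheta\le A^2$. ∎

#### 5.3.2. Proof of Theorem 3

For (a), the map $x\mapsto m_i-x_{i/n}$ is 1-Lipschitz with respect to $|\cdot|_i$. Also $\|m_i-X_{i/n}\|_4\le\|H_i\|_4\lesssim s$ by (13). Lemma 6 thus applies with $\zeta=S=1$.

For (b), we verify its conditions with $\zeta=\sqrt\ell$ and $S=\ell^{-3q}$, where $\ell$ and $q$ are as in Section 3.

**Step 1.** We record the sizes of the parameters.

Put $c_0=1/(12\kappa)\le1/36$. Since $\lambda_n'\le\frac14\log n$,
$$\ell\ge n^{-c_0/2},\qquad q\log(1/\ell)\le(4c_0^2+c_0/2)\log n\le c_0\log n .$$
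As $\Delta\le n^{-8c_0}$, we obtain $S^2\Delta\le n^{-2c_0}\le\zeta^2$.

Since $\lambda_n'\to\infty$ and $\ell\to0$, we have $q=o(\log(1/\ell))$. Hence
$$C^q\le1/\ell\quad\text{for every fixed }C\text{ and large }n. \tag{16}$$
In particular $q\le1/\ell$ and $qM'\le2\ell M\le M$, so (4) uses only the observations of its own cell.

We also have $M'\ell s\ge\ell^3$ and $3R\le n^{-1/4}$. By Assumptions 2 and 3, the noise densities are uniformly bounded and
$$\sup_{0<x\le3R}|g_l(x)/\eta-1|\le e^{-\lambda_n'/2},\qquad\text{where } e^{-q\lambda_n'/2}\le\ell^2 . \tag{17}$$

**Step 2.** We check (i).

Let $G_l$ be the distribution function of $\epsilon_l$. Then
$$\Lambda_r(y):=\mathbb E[N_{i,r}(y)\mid\mathcal F^X]=\frac1{\eta M'\ell s}\sum_l\big(G_l(y-X_{l/n}+\ell s)-G_l(y-X_{l/n})\big),$$
where the sum runs over the $r$th group of $M'$ indices. These functions are uniformly bounded.

Given $\mathcal F^X$, the $q$ counts and $m_i$ are independent. Hence
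$$\check X_i:=\mathbb E[\hat X_i\mid\mathcal F^X,m_i]=m_i-R+\int_{-R}^R\prod_{r=1}^q\big(1-\Lambda_r(m_i+y)\big)\,dy .$$
For fixed errors, $m_i-x_{l/n}$ is 2-Lipschitz in the path $x$ with respect to $|\cdot|_i$. So $\Lambda_r(m_i+y)$ has a Lipschitz constant of order $1/(\ell s)$. By (16), the Lipschitz constant of $\check X_i-x_{i/n}$ is at most
$$1+qC^qR/(\ell s)\le\ell^{-3}\le S .$$
Taking the expectation over the errors proves (i).

**Step 3.** We check (ii).

Let $O_i=\max_{i<l\le i+qM'}|X_{l/n}-X_{i/n}|$. Then $\|O_i\|_4\lesssim\sqrt{qM'/n}\lesssim\sqrt\ell\,s$.

On $\{H_i\le R/2\}$, the price $X_{i/n}$ lies in $[m_i-R,m_i+R]$. Therefore
$$\check X_i-X_{i/n}=\int_{m_i-R}^{m_i+R}\Big(\prod_{r=1}^q\big(1-\Lambda_r(y)\big)-\mathbf 1_{\{y<X_{i/n}\}}\Big)\,dy .$$
All arguments of the $G_l$ in this integral are at most $3R$, so (17) applies. There are three ranges of $y$.

* For $y\le X_{i/n}-O_i-\ell s$, every $\Lambda_r(y)$ vanishes, and so does the integrand.
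* For $y\ge X_{i/n}+O_i$, we have $|1-\Lambda_r(y)|\le e^{-\lambda_n'/2}$, and the integrand is at most $\ell^2$ in absolute value.
* In between, $0\le\Lambda_r(y)\le2$, and the integrand is at most $2$ in absolute value.

Hence $|\check X_i-X_{i/n}|\le4O_i+4\ell s$ on $\{H_i\le R/2\}$.

On the complement, (16) gives
$$|\check X_i-X_{i/n}|\le H_i+R+2RC^q\le H_i/\ell .$$
By (13), $\|H_i\mathbf 1_{\{H_i>R/2\}}\|_4\lesssim s\,e^{-c'/\ell}$ for some $c'>0$. Thus $\|\check X_i-X_{i/n}\|_4\lesssim\sqrt\ell\,s$, and (ii) follows from Jensen's inequality.

**Step 4.** We check (iii).

The conditional variance of $N_{i,r}(y)$ is at most $\Lambda_r(y)/(\eta M'\ell s)$. Hence, uniformly in $y$,
$$\mathbb E[(1-N_{i,r}(y))^2\mid\mathcal F^X]\le C\ell^{-3}.$$
Apply the Cauchy–Schwarz inequality to the integral in (4) and use conditional independence. This yields
$$\mathbb E[e_i^2\mid\mathcal F^X]\le\mathbb E[(\hat X_i-X_{i/n})^2\mid\mathcal F^X]\lesssim\mathbb E[H_i^2\mid\mathcal F^X]+R^2(C\ell^{-3})^q .$$
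By (13) and (16), the $L^2$ norm of the right-hand side is of order at most $\ell^{-3q-3}s^2\le S^2s^2$.

Lemma 6 now bounds the risk by a constant times $(\sqrt\ell\,s^2)^{1/\kappa}$, which is the rate in (b). ∎

### 5.4. Proof of Corollary 4

Whenever Theorem 1 applies, Markov's inequality gives $\mathcal R_n(\omega)\ge(\frac12-o(1))\Delta_n$. Theorem 3 supplies the upper bounds. It remains to evaluate $\lambda_n$ and $\lambda_n'$.

In (a), $\lambda_n=o(\log n)$.

In (b), $\lambda_n\sim(1+\gamma)\log\log n$ and $\lambda_n'\sim\gamma\log\log n$.

In (c), $\lambda_n\sim2\gamma\log n$ and $\lambda_n'\sim\frac\gamma4\log n$. The restriction on $\gamma$ ensures the hypothesis of Theorem 1. It also gives
$$\frac2{3\kappa}+5\sqrt{2\gamma}<\frac2{3\kappa}+\frac5{8\kappa^2}<\frac2{3(\kappa-1)},$$
which proves the last assertion. ∎
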